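# The Exact Minimax Regret for Heavy-Tailed Gradients on a Hilbert Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Under heavy-tailed gradient noise, the best expected guarantees in convex optimization are known up to constant factors. We find the exact value for online convex optimization on a ball of radius $R$ in an infinite-dimensional Hilbert space, with the comparator fixed in advance. Suppose that the conditional law of the gradient norm belongs to a known class $\mathcal N$ with bounded means. For every known horizon $T$, the minimax expected regret equals $RW_T$, where
$$W_0=0,\qquad W_n=\sup_{\nu\in\mathcal N}\int\sqrt{W_{n-1}^2+s^2}\,\nu(ds).$$
An optimal method averages radial clipping over all thresholds and shrinks its later steps after every nonzero gradient.

We then consider the minimization of a single convex function on the same ball. When the conditional law of the gradient norm is prescribed and the noise may depend on the past, we find the exact minimax error for every number of queries. For a general class $\mathcal N$, we determine this error within a factor of two.

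Finally, we apply the results to gradients whose conditional $p$th moment is at most $G^p$, $1<p<2$. In every dimension at least two, with adaptive losses allowed, the minimax regret is $GR(\kappa_pT^{1/p}+o(1))$, where $\kappa_p=(p-1)^{1-1/p}(p(2-p))^{1/p-1/2}$. In dimension at least $T+2$, projected clipped gradient descent started at the center misses this constant under every deterministic schedule of steps and thresholds.

## 1 Introduction

The analysis of a clipped gradient method has to pay for two things: the part of the gradient that is removed and the energy of the part that is kept. Litvinov [1] found the sharp joint bound on these quantities and used it to bound the regret of a clipped update. This makes one step of one analysis exact. It does not say what the best guarantee over all methods is, or whether clipping achieves it.

We answer both questions for expected regret on a Hilbert ball. The joint cost of residual and energy, averaged over all thresholds, turns out to be exactly the increment of the minimax regret.

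### 1.1 Problem formulation

Let $H$ be a real separable Hilbert space, let $B=\{x\in H:\|x\|\le R\}$, and let $\Pi$ be the projection onto $B$. Fix a family $\mathcal N$ of probability laws on $[0,\infty)$ with
$$0<\sup_{\nu\in\mathcal N}\int s\,\nu(ds)<\infty .$$

In round $t$, a learner chooses $x_t\in B$ as a measurable function of the previous answers and of its own random seed. The environment has a convex loss $\ell_t\colon B\to\mathbb R$ and answers with a vector $g_t$ such that, almost surely,
$$\mathbb E[g_t\mid\mathcal F_{t-1}]\in\partial\ell_t(x_t),\qquad \operatorname{Law}(\|g_t\|\mid\mathcal F_{t-1})\in\mathcal N. \tag{1}$$
Here $\mathcal F_{t-1}$ contains everything determined before $g_t$ is drawn, including $x_t$ and $\ell_t$. The learner knows $R$, $\mathcal N$ and the horizon $T$, and observes only the answers.

An *instance* consists of a comparator $u\in B$, fixed in advance, and a rule producing losses and answers that satisfy (1). The rule may depend on the past. The minimax regret is
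$$\operatorname{Reg}_T(\mathcal N)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\sum_{t=1}^T\bigl(\ell_t(x_t)-\ell_t(u)\bigr).$$
Define
$$W_0=0,\qquad W_n=\sup_{\nu\in\mathcal N}\int\sqrt{W_{n-1}^2+s^2}\,\nu(ds). \tag{2}$$
Our main result is that, for infinite-dimensional $H$ and every $T$,
$$\boxed{\operatorname{Reg}_T(\mathcal N)=RW_T.}$$
The upper bound holds in every dimension. It is attained by a method whose state is one vector and one scalar.

### 1.2 From a sequence of losses to a single function

Now suppose that all losses equal one fixed convex function $f$. The learner receives $T$ answers and outputs $x_{T+1}$. Put
$$\operatorname{Err}_T(\mathcal N)=\inf_{\text{learners}}\ \sup_{\text{instances}}\ \mathbb E\bigl[f(x_{T+1})-\inf_Bf\bigr].$$
We require the rule in (1) to be defined at every point of $B$ and in every round. In particular, $f$ is Lipschitz on $B$.

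For infinite-dimensional $H$ and a single law $\mathcal N=\{\nu\}$, we compute this error exactly. Both the regret and the error reduce to the allocation of a unit quadratic budget over time. The regret is governed by the *sum* of the resulting gains, and the error by their *minimum*. It follows that the usual conversion of regret into error loses nothing if and only if the gradient norm is constant.

### 1.3 Applications

For a conditional $p$th-moment bound with $1<p<2$, we solve (2) up to an additive $o(1)$. We show that two dimensions already suffice to force this regret. We also obtain the sharp leading constant under a centered moment bound.

We then show that, in high dimension, no projected method started at the center with a deterministic schedule of radial truncations attains this constant.

### 1.4 Organization of the paper

Section 2 proves a deterministic inequality, gives its conditional form, and relates it to clipping. Section 3 determines the minimax regret. Section 4 treats a single function. Section 5 contains the applications. Section 6 discusses related work, Section 7 the use of AI, and Section 8 the limitations.

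## 2 The deterministic step

### 2.1 A joint update of a point and a radius

For $z,u\in H$ and $r>0$, put
$$\Phi_u(z,r)=\frac12\left(\frac{\|z-u\|^2}{r}+r\right)\ge\|z-u\|.$$

**Theorem 2.1 (One step).** *Let $z,u\in B$, $g\in H$ and $r,w>0$. Put*
$$k=\sqrt{w^2+\|g\|^2},\qquad z^+=\Pi\Bigl(z-\frac{r}{k}\,g\Bigr),\qquad r^+=\frac{w}{k}\,r. \tag{3}$$
*Then*
$$\langle g,z-u\rangle+w\,\Phi_u(z^+,r^+)\le k\,\Phi_u(z,r).$$

*Proof.* Projection does not increase the distance to $u$. Hence
$$w\,\Phi_u(z^+,r^+)\le\frac{k}{2r}\Bigl\|z-u-\frac rk g\Bigr\|^2+\frac{rw^2}{2k}
=\frac{k}{2r}\|z-u\|^2-\langle g,z-u\rangle+\frac{r(\|g\|^2+w^2)}{2k}.$$
The last term equals $rk/2$. ∎

### 2.2 Conditional form

**Corollary 2.2.** *Let $g_1,\dots,g_n$ be adapted integrable random vectors. Let $w_0,\dots,w_n$ be adapted and bounded, with $w_0$ constant, $w_t>0$ for $t<n$, and $w_n=0$. Suppose that*
$$\mathbb E\Bigl[\sqrt{w_t^2+\|g_t\|^2}\Bigm|\mathcal F_{t-1}\Bigr]\le w_{t-1},\qquad 1\le t\le n.$$
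*Put $(z_1,r_1)=(0,R)$. For $t<n$, obtain $(z_{t+1},r_{t+1})$ from $(z_t,r_t)$ by (3) with $g=g_t$ and $w=w_t$. Then, for every $u\in B$,*
$$\sum_{t=1}^n\mathbb E\langle g_t,z_t-u\rangle\le Rw_0.$$

*Proof.* The variable $\Phi_t=\Phi_u(z_t,r_t)$ is nonnegative and $\mathcal F_{t-1}$-measurable. For $t<n$, Theorem 2.1 gives
$$\mathbb E\langle g_t,z_t-u\rangle+\mathbb E[w_t\Phi_{t+1}]\le\mathbb E[w_{t-1}\Phi_t].$$
By induction, all terms are finite. For $t=n$, the bound $\langle g_n,z_n-u\rangle\le\|g_n\|\Phi_n$ gives the same inequality without the second term. Sum over $t$ and use $\Phi_1\le R$. ∎

### 2.3 Clipping at all thresholds

Let $C_\tau(g)=\min\{1,\tau/\|g\|\}\,g$ be radial clipping, with $C_\tau(0)=0$.

**Proposition 2.3.** *For $w>0$, the measure $\pi_w(d\tau)=3w^2\tau^2(w^2+\tau^2)^{-5/2}d\tau$ is a probability measure on $(0,\infty)$. For every $g\in H$,*
$$\frac{g}{\sqrt{w^2+\|g\|^2}}=\int\frac{C_\tau(g)}{\tau}\,\pi_w(d\tau),$$
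$$\sqrt{w^2+\|g\|^2}-w=\int\Bigl(\|g-C_\tau(g)\|+\frac{\|C_\tau(g)\|^2}{2\tau}\Bigr)\pi_w(d\tau).$$

*Proof.* Put $s=\|g\|$ and $k=\sqrt{w^2+s^2}$. Differentiation in $s$ shows that
$$\pi_w((0,s])=\frac{s^3}{k^3},\qquad \int_s^\infty\frac{\pi_w(d\tau)}{\tau}=\frac{w^2}{k^3}.$$
Thus $\pi_w$ has mass one, and $\int\min\{s/\tau,1\}\,\pi_w(d\tau)=s/k$. This is the first identity. Integrating the last equality in $s$ gives the second. ∎

*Comment.* The last integrand in the proposition is the joint residual–energy functional of [1] with weights $(1,\frac12)$. For $n\ge2$, the increment $W_n-W_{n-1}$ is its worst-case mean, with the threshold drawn from $\pi_{W_{n-1}}$.

## 3 The exact minimax regret

**Theorem 3.1 (Exact regret).** *Let $T\ge1$ and $w_t=W_{T-t}$. In every $H$, the method*
$$x_1=0,\quad r_1=R,\qquad x_{t+1}=\Pi\Bigl(x_t-\frac{r_tg_t}{\sqrt{w_t^2+\|g_t\|^2}}\Bigr),\quad r_{t+1}=\frac{r_tw_t}{\sqrt{w_t^2+\|g_t\|^2}}\quad(t<T) \tag{4}$$
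*has expected regret at most $RW_T$ on every instance. Conversely, for every integer $d$ with $4T\le d\le\dim H$,*
$$\operatorname{Reg}_T(\mathcal N)\ge\Bigl(1-\frac{2T^2}{d}\Bigr)RW_T.$$
*The lower bound holds even if the losses are fixed in advance and the law of each answer depends only on $t$ and $x_t$. In particular, $\operatorname{Reg}_T(\mathcal N)=RW_T$ when $\dim H=\infty$.*

The upper bound follows from Corollary 2.2 and the subgradient inequality. In the remaining proofs we normalize $R=1$.

### 3.1 Distance to a hidden point

Let $u$ be uniform on the unit sphere of $\mathbb R^d$. Let $(s_t,\rho_t)\in[0,\infty)\times[0,1]$ be independent pairs, independent of $u$, and put $c_t=\sqrt{1-\rho_t^2}$. Answer the query $x_t$ by
$$g_t=s_tv_t,\qquad v_t=\rho_te_t+c_t\xi_t,\qquad e_t=\frac{x_t-u}{\|x_t-u\|}, \tag{5}$$
where $\xi_t$ is drawn uniformly from the unit sphere of $e_t^\perp$. If $x_t=u$, draw $e_t$ uniformly from the unit sphere.

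Then $\|g_t\|=s_t$. For each fixed $u$, the conditional mean of $g_t$ is a subgradient at $x_t$ of
$$\ell_t(x)=a_t\|x-u\|,\qquad a_t=\mathbb E[s_t\rho_t].$$

**Lemma 3.2.** *Let $d\ge4n$. For every learner receiving the answers (5) and every $t\le n$,*
$$\mathbb E\|x_t-u\|\ge\Bigl(1-\frac{2n^2}{d}\Bigr)\prod_{i<t}\mathbb E c_i.$$

*Proof.* Condition on the learner's seed and on all pairs $(s_i,\rho_i)$. Define
$$L_0^+=\{0\},\qquad L_t=L_{t-1}^++\mathbb Rx_t,\qquad L_t^+=L_t+\mathbb Rv_t.$$
Let $\delta_t$ and $\delta_t^+$ be the distances from $u$ to $L_t$ and $L_t^+$.

*1. The hidden component stays uniform.* For each of these subspaces, condition on its listed spanning vectors and on the projection of $u$ onto it. We claim that the remaining component of $u$ is uniform on a sphere in the orthogonal complement. Its length is already determined, because $\|u\|=1$.

Argue by induction. The query $x_t$ is determined by the earlier data. Adding it reveals at most one coordinate of a uniform point on a sphere, which leaves the rest uniform.

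Next, given the data for $L_t$, the law of $(u,v_t)$ is invariant under all orthogonal maps that fix $L_t$ pointwise. Given also $v_t$ and $\langle u,v_t\rangle$, the law of $u$ is therefore invariant under those maps that fix $L_t^+$ pointwise. This proves the claim.

*2. The effect of a query.* When $\delta_{t-1}^+>0$, the ratio $\delta_t/\delta_{t-1}^+$ lies in $[0,1]$, so it is at least its square. By step 1, the conditional mean of that square is at least $1-1/(d-2n)\ge1-2/d$. Thus
$$\mathbb E\delta_t\ge(1-2/d)\,\mathbb E\delta_{t-1}^+.$$

*3. The effect of an answer.* Suppose that $\delta_t>0$, and put $\beta_t=\operatorname{dist}(\xi_t,L_t+\mathbb Ru)$. Let $u'$ and $v'$ be the components of $u$ and $v_t$ orthogonal to $L_t$.

Since $e_t\in L_t+\mathbb Ru$, the component of $v'$ orthogonal to $u'$ has length $c_t\beta_t$. Also $\|v'\|\le1$. If $v'\ne0$, the sine of the angle between $u'$ and $v'$ is therefore at least $c_t\beta_t$. If $v'=0$, then $\delta_t^+=\delta_t$. In both cases,
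$$\delta_t^+\ge c_t\beta_t\delta_t. \tag{6}$$
We have $\dim(L_t+\mathbb Ru)\le2n$ and $\beta_t\ge\beta_t^2$. Given $u$ and the past, the mean of $\beta_t^2$ is at least $(d-2n)/(d-1)$. Hence $\mathbb E\delta_t^+\ge c_t(1-2n/d)\,\mathbb E\delta_t$.

Finally, $\|x_t-u\|\ge\delta_t$ and $(1-2/d)^n(1-2n/d)^{n-1}\ge1-2n^2/d$. Average over the seed and the independent pairs. ∎

### 3.2 Sharpness of the bound

*Proof of the lower bound in Theorem 3.1.* Composing the losses with the orthogonal projection onto a $d$-dimensional subspace reduces the problem to $H=\mathbb R^d$. We may assume $d>2T^2$, since otherwise the bound is trivial.

Fix $\varepsilon>0$. Draw $s_t$ from a law in $\mathcal N$ for which $k_t=\sqrt{w_t^2+s_t^2}$ has mean at least $w_{t-1}-\varepsilon$. Use (5) with $\rho_t=s_t/k_t$, taking $\rho_t=0$ when $k_t=0$. Then $s_t\rho_t+w_tc_t=k_t$, so
$$a_t+w_t\,\mathbb Ec_t\ge w_{t-1}-\varepsilon.$$
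Multiply by $\prod_{i<t}\mathbb Ec_i$ and sum over $t$. The terms containing $w_1,\dots,w_{T-1}$ cancel, leaving
$$\sum_{t=1}^Ta_t\prod_{i<t}\mathbb Ec_i\ge W_T-T\varepsilon. \tag{7}$$
The regret averaged over $u$ is $\sum_ta_t\,\mathbb E\|x_t-u\|$. By Lemma 3.2, some fixed $u$ gives regret at least $(1-2T^2/d)(W_T-T\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

*Comment.* As $d\to\infty$, the scalar $r_t$ in (4) is the actual distance to $u$ on this instance. A long gradient points toward $u$ more accurately than a short one. After receiving it, the method is closer to $u$ and must take smaller steps.

## 4 The exact minimax error for a single function

### 4.1 A scalar allocation problem

Let $\nu$ have mean $m\in(0,\infty)$, and let $s_1,\dots,s_n$ be independent with law $\nu$. Write $\mathbb E_t$ for integration over $s_{t+1},\dots,s_n$.

An *allocation* is a sequence $q_t=q_t(s_1,\dots,s_t)\ge0$ with $\sum_{t\le n}q_t^2\le1$ almost surely. Its *gains* are $D_t=\mathbb E_{t-1}[s_tq_t]$. Put
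$$S_n(\nu)=\sup_q\ \mathbb E\min_{t\le n}D_t.$$

**Theorem 4.1 (Exact error).** *Let $\dim H=\infty$, let $\nu$ have finite positive mean, and let $T\ge1$. In the model (1), where the noise may depend on the past,*
$$\boxed{\operatorname{Err}_T(\{\nu\})=R\,S_{T+1}(\nu).}$$
*The upper bound holds in every dimension.*

*Proof.* Put $n=T+1$. Steps 1 and 2 prove the upper bound, and steps 3–7 prove the lower bound.

*1. Duality.* Call $\lambda=(\lambda_1,\dots,\lambda_n)$ a system of weights if the $\lambda_t$ are nonnegative Borel functions of $s_1,\dots,s_n$ with sum one. Put
$$\mu_t=\mathbb E_{t-1}\lambda_t,\qquad \Lambda(q,\lambda)=\mathbb E\sum_t\lambda_tD_t=\mathbb E\sum_t\mu_ts_tq_t.$$
Then $\inf_\lambda\Lambda(q,\lambda)=\mathbb E\min_tD_t$.

The allocations form a convex weak-\* compact subset of $(L^\infty)^n$, and the weights form a convex set. The function $\Lambda$ is bilinear. It is weak-\* continuous in $q$, because $\mu_ts_t\in L^1$, and norm continuous in $\lambda$. Under these conditions, Sion's minimax theorem [2] gives
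$$S_n=\max_q\inf_\lambda\Lambda=\inf_\lambda\max_q\Lambda.$$

Fix $\varepsilon>0$ and choose $\lambda$ with $\max_q\Lambda(q,\lambda)<S_n+\varepsilon$. After mixing in a small amount of the uniform weights, we may also assume that all $\lambda_t$ are bounded away from zero. Define backwards
$$w_n=0,\qquad k_t=\sqrt{w_t^2+\mu_t^2s_t^2},\qquad w_{t-1}=\mathbb E_{t-1}k_t.$$
The $w_t$ are bounded, and they are positive for $t<n$.

Consider the allocation given by $r_1=1$, by $q_t=r_t\mu_ts_t/k_t$ and $r_{t+1}=r_tw_t/k_t$ for $t<n$, and by $q_n=r_n$, $r_{n+1}=0$. It satisfies
$$q_t^2+r_{t+1}^2=r_t^2,\qquad \mu_ts_tq_t+w_tr_{t+1}=k_tr_t.$$
Taking expectations and summing gives $w_0=\Lambda(q,\lambda)<S_n+\varepsilon$.

*2. The method.* Put $A_t=\mathbb E_t[\lambda_1+\dots+\lambda_t]$. Then
$$A_0=0,\qquad A_n=1,\qquad \mathbb E_{t-1}A_t=A_{t-1}+\mu_t.$$
The learner evaluates all these functions at $s_i=\|g_i\|$. By (1), conditioning on $\mathcal F_{t-1}$ acts as $\mathbb E_{t-1}$ on functions of $s_1,\dots,s_t$.

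Let $z_t$ be the points of Corollary 2.2 for the vectors $\mu_tg_t$. Set $x_0=0$ and
$$x_t=\frac{A_{t-1}x_{t-1}+\mu_tz_t}{A_{t-1}+\mu_t}.$$
The point $x_n$ uses only $T$ answers. With $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$, convexity gives, for $u\in B$,
$$A_{t-1}\bigl(f(x_t)-f(x_{t-1})\bigr)+\mu_t\bigl(f(x_t)-f(u)\bigr)\le\mu_t\langle\bar g_t,z_t-u\rangle.$$
The left side has expectation
$$\mathbb E[A_t(f(x_t)-f(u))]-\mathbb E[A_{t-1}(f(x_{t-1})-f(u))].$$
Summing and applying Corollary 2.2 gives $\mathbb Ef(x_n)-f(u)\le w_0<S_n+\varepsilon$.

*3. Reduction to finitely many lengths.* Partition $[0,\infty)$ into finitely many intervals. Let $\bar s_t$ be the conditional mean of $s_t$ given its interval, and let $\bar\nu$ be the law of $\bar s_t$.

For an allocation $q$, put $\bar q_t=\mathbb E[q_t\mid\bar s_1,\dots,\bar s_n]$. By independence and Jensen's inequality, $\bar q$ is an allocation for $\bar\nu$. Along refining partitions that generate the Borel sets, $\bar q_t\to q_t$ almost surely. Hence
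$$\mathbb E_{t-1}[\bar s_t\bar q_t]=\mathbb E_{t-1}[s_t\bar q_t]\to D_t\quad\text{in }L^1.$$
It therefore suffices to prove $\operatorname{Err}_T(\{\nu\})\ge S_n(\bar\nu)$ for a fixed partition.

*4. A monotone optimal allocation.* We need an allocation that one convex function can realize.

**Lemma.** *There are functions $\rho_t\in[0,1]$ of $\bar s_1,\dots,\bar s_t$ and $\alpha_t$ of $\bar s_1,\dots,\bar s_{t-1}$ with the following properties. Put $c_t=\sqrt{1-\rho_t^2}$, $r_t=\prod_{i<t}c_i$ and $\Delta_t=\alpha_tr_t$. As long as $r_t>0$, the sequence $\alpha_t$ is positive and nondecreasing, the sequence $\Delta_t$ is nonincreasing, and $\alpha_t\le\mathbb E_{t-1}[\bar s_t\rho_t]$. Moreover, $\mathbb E\Delta_n=S_n(\bar\nu)$.*

*Proof of the lemma.* All allocations here are for $\bar\nu$, so all maxima are over compact finite-dimensional sets. For $a\in[0,m]$, put
$$F_j(a)=\max\bigl\{\mathbb E\min(a,D_2,\dots,D_j):\ q\text{ has length }j,\ D_1\ge a\bigr\}.$$
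The objective is jointly concave in $(a,q)$ and the constraints are convex, so $F_j$ is concave. Since $D_1$ is a constant, $\max_aF_j(a)=S_j(\bar\nu)\ge m/\sqrt j$. Every maximizer $a_j^*$ is positive, because $F_j(a)\le a$.

By concavity, for $c>0$,
$$V_j(c,a):=\max_q\mathbb E\min(a,cD_1,\dots,cD_j)=c\max_{a'\le\min(a/c,\,m)}F_j(a')=c\,F_j\bigl(\min(a/c,a_j^*)\bigr).$$
Also $V_j(0,a)=0$. Conditioning on the first length gives
$$F_{j+1}(a)=\max\Bigl\{\mathbb E\,V_j\bigl(\sqrt{1-\rho(\bar s)^2},a\bigr):\ 0\le\rho\le1,\ \mathbb E[\bar s\rho(\bar s)]\ge a\Bigr\}. \tag{8}$$
For $a\ge a_j^*$ and $c\le1$, we have $V_j(c,a)=cF_j(a_j^*)$. On this range, increasing $a$ only tightens the constraint in (8). We can therefore choose the maximizers so that $a_{j+1}^*\le a_j^*$.

Set $\alpha_1=a_n^*$ and $\rho_n=1$. For $t<n$, let $\rho_t$ attain the maximum in (8) for $F_{n-t+1}(\alpha_t)$, and set
$$\alpha_{t+1}=\min(\alpha_t/c_t,\ a_{n-t}^*),$$
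with $\alpha_t/0=\infty$. Both entries of the minimum are at least $\alpha_t$, so $\alpha_{t+1}\ge\alpha_t$. The first entry gives $\Delta_{t+1}\le\Delta_t$.

By (8), the mean of $r_tF_{n-t+1}(\alpha_t)$ does not depend on $t$. It equals $S_n(\bar\nu)$ at $t=1$. Since $F_1(a)=a$, it equals $\mathbb E\Delta_n$ at $t=n$. ∎

Fix $\varepsilon\in(0,1)$ and replace $\alpha_t$ by $(1-\varepsilon)\alpha_t+\varepsilon\alpha_1$. All inequalities of the lemma remain true, and $\mathbb E\Delta_n\ge(1-\varepsilon)S_n(\bar\nu)$. Now $\Delta_t$ decreases strictly whenever $r_t$ does. If $r_{t+1}=r_t>0$, the two monotonicity properties force $\alpha_{t+1}=\alpha_t$.

*5. Construction of the function.* Fix an integer $M\ge2$. A *node* of level $t\le n$ is a sequence
$$h=\bigl((\bar s_1,j_1),\dots,(\bar s_{t-1},j_{t-1})\bigr),\qquad j_i\in\{1,\dots,M\},$$
for which $r_t>0$. The nodes form a finite tree. We index the quantities of step 4 by nodes, and we count a node among its own ancestors.

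In a sufficiently large $\mathbb R^N$, choose orthonormal vectors $u,\zeta$. For each node $h$ and each value $\bar s$, choose unit vectors $\xi_{h,\bar s,1},\dots,\xi_{h,\bar s,M}$ with sum zero and pairwise inner products $-1/(M-1)$. Place these simplices in mutually orthogonal subspaces, all orthogonal to $u$ and $\zeta$.

Set $y_{\rm root}=-u$. For a pair $(\bar s,j)$ at the node $h$, write $\rho=\rho_h(\bar s)$ and $c=\sqrt{1-\rho^2}$. Define a vector on this edge and, when $c>0$, a vector at the child $h'$ by
$$v_{h,\bar s,j}=\rho\,\frac{y_h}{r_h}+c\,\xi_{h,\bar s,j},\qquad y_{h'}=y_h-r_h\rho\,v_{h,\bar s,j}=c^2y_h-r_h\rho c\,\xi_{h,\bar s,j}. \tag{9}$$
Let $L_h$ be the span of $\zeta$ and the vectors $v$ on the path from the root to $h$. Put
$$\varphi_h(x)=\frac{\alpha_h}{r_h}\langle y_h,x-u\rangle,\qquad \varphi=\max_h\varphi_h.$$
We record three properties.

*(P1) Orthogonality.* Induction on (9) shows that $\|y_h\|=r_h$, that $y_h\perp L_h$, and that $y_b-y_h\in L_h$ for every ancestor $b$ of $h$. Each $v_{h,\bar s,j}$ is a unit vector orthogonal to $L_h$. Every $\varphi_h$ is $m$-Lipschitz and vanishes at $u$.

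*(P2) Value on the revealed subspace.* For $x\in L_h$, we have $x-u-y_h\in L_h$ by (P1). Hence $\varphi_h(x)=\Delta_h$.

*(P3) An ancestor is active.* For large $M$ and small $\eta>0$, the following holds for every node $h$. If $\|x\|\le1$ and $\operatorname{dist}(x,L_h)\le\eta$, then an ancestor of $h$ attains the maximum defining $\varphi(x)$.

To prove this, let $x'$ be the projection of $x$ onto $L_h$. Let $\psi$ be the maximum of $\varphi_b(x')$ over the ancestors $b$ of $h$. By (P2), $\psi\ge\Delta_{\min}:=\min_o\Delta_o>0$.

Take any node $o$, and let $b$ be the last common ancestor of $o$ and $h$. If $r_o=r_b$, then $\varphi_o=\varphi_b$. Otherwise, step 4 gives $\Delta_o/\Delta_b\le\theta$ for a constant $\theta<1$. Neither $\theta$ nor $\Delta_{\min}$ depends on $M$.

By (9), $y_o=(r_o/r_b)^2y_b+y'$, where $\|y'\|\le r_o$ and $y'$ is a combination of the orthonormal vectors $\xi$ on the path from $b$ to $o$. The space $L_h$ lies in the span of $u$, $\zeta$ and the orthonormal vectors $\xi$ on the path to $h$. The two paths use at most one common simplex, and they use different vertices of it. Thus $y'\perp u$ and $|\langle y',x'\rangle|\le r_o/(M-1)$. It follows that
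$$\varphi_o(x')\le\frac{\Delta_o}{\Delta_b}\varphi_b(x')+\frac m{M-1}\le\psi-(1-\theta)\Delta_{\min}+\frac m{M-1}.$$
So (P3) holds whenever $m/(M-1)+2m\eta<(1-\theta)\Delta_{\min}$.

*6. Construction of the answers.* Let $U\colon\mathbb R^N\to\mathbb R^d\subset H$ be a linear isometry, and put $f(x)=\varphi(U^*x)$. The environment stores a node $h$, initially the root.

In round $t$, it draws independently a length $s_t\sim\nu$, a uniform index $j_t$, and a uniform sign $\omega_t$. It answers $g_t=s_tU\gamma_t$, with the unit vector $\gamma_t$ defined below. It then moves to the child indexed by $(\bar s_t,j_t)$. If there is no such child, it leaves the tree for good.

*First case:* the environment is at $h$, and an ancestor $b$ of $h$ attains the maximum at $U^*x_t$. Put $a_h=\mathbb E[\bar s\rho_h(\bar s)]$, so that $\alpha_b\le\alpha_h\le a_h\le m$. Set
$$\gamma_t=\frac{\alpha_b}{m}\,\frac{y_b-y_h}{r_b}+\frac{\alpha_b}{a_h}\,\frac{r_h}{r_b}\,v_{h,\bar s_t,j_t}+\omega_t\beta\,\zeta.$$
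The three terms are orthogonal, and $\|y_b-y_h\|^2=r_b^2-r_h^2$. Hence the first two terms have total squared norm at most one. Choose $\beta\ge0$ so that $\|\gamma_t\|=1$.

The mean of $s_tv_{h,\bar s_t,j_t}$ is $a_hy_h/r_h$. Therefore the conditional mean of $g_t$ is $\alpha_bUy_b/r_b\in\partial f(x_t)$.

*Second case:* in all other situations, take a node $o$ attaining the maximum. Set $\gamma_t=\alpha_oy_o/(mr_o)+\omega_t\beta\zeta$, again with $\beta$ chosen so that $\|\gamma_t\|=1$.

Ties are broken by a fixed order. In both cases (1) holds with $\mathcal N=\{\nu\}$. All $\gamma_t$ belong to a finite set $\Gamma$ that depends on neither $U$ nor $d$.

*7. Hiding the unrevealed directions.* Choose $U$ uniformly at random, with $d>N$. Condition on the learner's seed and on all lengths $s_i$.

Fix a sequence $\gamma_1,\dots,\gamma_{t-1}\in\Gamma$, and let $x$ be the query that the learner would make after the answers $s_iU\gamma_i$. Let $v$ be a unit vector orthogonal to these $\gamma_i$. Given the vectors $U\gamma_i$, the point $x$ is fixed, and $Uv$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. Hence $\mathbb E\langle x,Uv\rangle^2\le1/(d-N)$.

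Sum this over an orthonormal basis of such vectors $v$, apply Markov's inequality, and take a union bound over all sequences. We find that, in the actual run, the event
$$\mathcal E=\bigl\{\operatorname{dist}\bigl(U^*x_t,\operatorname{span}(\gamma_1,\dots,\gamma_{t-1})\bigr)\le\eta\text{ for all }t\le n\bigr\}$$
satisfies
$$\mathbb P(\mathcal E^c)\le\frac{n|\Gamma|^nN}{\eta^2(d-N)}.$$

Work on $\mathcal E\cap\{r_n>0\}$, and let $h_t$ be the stored node in round $t$. If $\gamma_1,\dots,\gamma_{t-1}\in L_{h_t}$, then (P3) places round $t$ in the first case. For $t<n$, this gives $\gamma_t\in L_{h_{t+1}}$. By induction and (P2),
$$f(x_n)-f(Uu)\ge\Delta_n-m\eta.$$
The error is always nonnegative, $\Delta_n\le m$, and the law of $\Delta_n$ does not depend on the queries. Thus the error averaged over $U$ is at least
$$(1-\varepsilon)S_n(\bar\nu)-m\eta-m\,\mathbb P(\mathcal E^c).$$
Some fixed $U$ gives at least this error. Let $d\to\infty$, then $\eta\downarrow0$, and then $\varepsilon\downarrow0$. ∎

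*Comment.* The two monotonicity properties play different roles. The decreasing gaps $\Delta_t$ keep the later affine pieces hidden. The increasing slopes $\alpha_t$ ensure that querying an old piece reveals no more than querying the current one.

### 4.2 Comparison of error and regret

Running (4) with horizon $T+1$ and averaging the points $x_1,\dots,x_{T+1}$ uses only $T$ answers. By convexity,
$$\operatorname{Err}_T(\mathcal N)\le\frac{RW_{T+1}}{T+1}. \tag{10}$$

**Corollary 4.2.** *Let $\dim H=\infty$, $T\ge1$ and $\mathcal N=\{\nu\}$. Equality holds in (10) if and only if $\nu$ is a point mass.*

*Proof.* Put $n=T+1$. If $\nu$ is concentrated at $G$, then $q_t=n^{-1/2}$ gives $S_n\ge G/\sqrt n=W_n/n$.

For a general allocation, put $r=\sqrt{1-q_1^2}$. Induction on $n$ and the Cauchy–Schwarz inequality give
$$\mathbb E_1\sum_{t\ge2}D_t\le rW_{n-1},\qquad s_1q_1+rW_{n-1}\le\sqrt{s_1^2+W_{n-1}^2},$$
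and hence $\mathbb E\sum_tD_t\le W_n$.

Suppose that $S_n=W_n/n$. Take an optimal allocation, which exists by step 1 of the preceding proof. Then all $D_t$ equal the constant $D_1$, and both displayed inequalities are almost surely equalities. The first makes $r$ constant. The second gives $r=W_{n-1}/\sqrt{s_1^2+W_{n-1}^2}$. Thus $s_1$ is constant. ∎

**Corollary 4.3.** *Let $\dim H=\infty$ and $T\ge1$. For every class $\mathcal N$ as in Subsection 1.1,*
$$\frac{RW_{T+1}}{2(T+1)}\le\operatorname{Err}_T(\mathcal N)\le\frac{RW_{T+1}}{T+1}.$$
*The lower bound holds even if the law of each answer depends only on the query.*

*Proof.* Put $n=T+1$ and $k=\sqrt{w^2+s^2}$. For each law of $s$, the function $w\mapsto\mathbb Ek-w$ is nonincreasing. The function $w\mapsto(\mathbb Ek)^2-w^2$ is nondecreasing, since its derivative is $2w(\mathbb Ek\cdot\mathbb E[1/k]-1)\ge0$.

Thus the increments of $W_j$ do not increase, and those of $W_j^2$ do not decrease. For $\chi=1-W_{n-1}/W_n$, this gives $1/(2n)\le\chi\le1/n$.

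Now take $w=W_{n-1}$. In every round, use (5) with $\rho=s/k$ and one law that nearly attains the supremum defining $W_n$. Put $y=\mathbb E[w/k]$. Then $y\in[1-\chi,1]$ by Jensen's inequality, and the loss has slope $a=\mathbb Ek-wy$. Lemma 3.2, with $d\to\infty$, gives
$$\operatorname{Err}_T(\mathcal N)\ge a\,y^{T}. \tag{11}$$
Letting $\mathbb Ek\to W_n$, we obtain
$$\operatorname{Err}_T(\mathcal N)\ge W_n\min_{1-\chi\le y\le1}\bigl(1-(1-\chi)y\bigr)y^{n-1}.$$
By log-concavity, the minimum is attained at an endpoint. It therefore equals $\chi$ or $\chi(2-\chi)(1-\chi)^{n-1}$.

The second expression is log-concave in $\chi$. At $\chi=1/(2n)$, Bernoulli's inequality bounds it below by $\frac1{2n}(2-\frac1{2n})(\frac12+\frac1{2n})$. At $\chi=1/n$, it is at least $3/(2en)$. Both numbers are at least $1/(2n)$. ∎

## 5 Applications to moment bounds

Throughout this section, $1<p<2$ and $\mathcal N_p(G)=\{\nu:\int s^p\,d\nu\le G^p\}$, with $G>0$. Put
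$$c=p-1,\qquad \rho=\sqrt{1-c^2},\qquad b_p=\Bigl(\frac1c-1\Bigr)\Bigl(\frac c\rho\Bigr)^p,$$
$$\kappa_p=(pb_p)^{1/p}=(p-1)^{1-1/p}\bigl(p(2-p)\bigr)^{1/p-1/2}.$$
In the proofs we normalize $G=R=1$.

### 5.1 A closed form and a realization in the plane

**Theorem 5.1.** *Let $\dim H\ge2$, and allow the losses to depend on the past. As $T\to\infty$, uniformly in $H$,*
$$\boxed{\operatorname{Reg}_T(\mathcal N_p(G))=GR\bigl(\kappa_pT^{1/p}+o(1)\bigr).}$$
*The lower bound uses only linear losses.*

*Proof.* *1. The extremal laws.* Consider the function $(\sqrt{1+x^2}-1)/x^p$ for $x>0$. Its logarithmic derivative, multiplied by $x$, is $(1+x^2)^{-1/2}-c$. Hence its maximum is $b_p$, attained at $x=\rho/c$. For $w>0$, this gives
$$\sqrt{w^2+s^2}\le w+b_pw^{1-p}s^p, \tag{12}$$
with equality at $s=0$ and $s=w\rho/c$.

If $w\ge c/\rho$, the supremum in (2) is therefore $w+b_pw^{1-p}$. It is attained by the law with mass $(c/(w\rho))^p$ at $w\rho/c$ and the remaining mass at zero.

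If $w<c/\rho$, the supremum is $k=\sqrt{w^2+1}$, attained at $s=1$. Indeed, the function $y\mapsto\sqrt{w^2+y^{2/p}}$ is convex up to the point where $y^{2/p}=w^2(2-p)/c<1$, and concave afterwards. Its tangent at $y=1$ has the value $k-1/(pk)$ at zero. This is at least $w$, because $w\le ck$. So the tangent lies above the whole graph.

*2. The recursion.* Put $n_0=\lceil c^2/\rho^2\rceil$. By step 1,
$$W_n=\sqrt n\quad(n\le n_0),\qquad W_{n+1}=W_n+b_pW_n^{1-p}\quad(n\ge n_0).$$
For $n\ge n_0$, it follows that
$$pb_p\le W_{n+1}^p-W_n^p\le pb_p+O(W_n^{-p}).$$
Hence $W_T^p=pb_pT+O(\log T)$, and $W_T=\kappa_pT^{1/p}+o(1)$. Theorem 3.1 gives the upper bound.

*3. A hidden point in the plane.* Fix a plane in $H$, and let $\omega_1,\omega_2,\dots$ be independent uniform signs. Start with $z_0=0$. Choose a unit vector of the plane orthogonal to $z_j$ by a fixed rule, and multiply it by $\omega_{j+1}$ to obtain $v_{j+1}$. Set
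$$z_{j+1}=z_j+\rho c^jv_{j+1}.$$
Then $\|z_j\|^2=1-c^{2j}$, and $z_j$ converges to a unit vector $u$. Since $z_j$ is a martingale,
$$\mathbb E[v_{j+1}\mid\omega_1,\dots,\omega_j]=0,\qquad \mathbb E\langle v_{j+1},u\rangle=\rho c^j. \tag{13}$$

*4. Revealing the path at random times.* For $t\le T-n_0$, put
$$w_t=W_{T-t},\qquad \hat s_t=w_t\rho/c,\qquad \theta_t=\hat s_t^{-p}.$$
Let $J_t$ be independent Bernoulli variables with means $\theta_t$, independent of the signs. Put $N_t=\sum_{i<t}J_i$, and define
$$g_t=-J_t\hat s_tv_{N_t+1},\qquad \ell_t(x)=-\theta_t\hat s_t\langle v_{N_t+1},x\rangle.$$
In the remaining rounds, use zero losses and zero answers. For each fixed sequence of signs, this is an instance for $\mathcal N_p(1)$.

Given the seed and the variables $J_i$, the query $x_t$ depends only on the first $N_t$ signs. By (13), the regret averaged over the signs is
$$\sum_{t\le T-n_0}\theta_t\hat s_t\rho\,\mathbb E c^{N_t}=\sum_{t\le T-n_0}\theta_t\hat s_t\rho\prod_{i<t}\bar c_i,\qquad \bar c_i=1-(1-c)\theta_i.$$
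Since $\theta_t\hat s_t\rho+w_t\bar c_t=w_{t-1}$, the sum equals
$$W_T-W_{n_0}\prod_{t\le T-n_0}\bar c_t.$$
By step 2, $\sum_t\theta_t\to\infty$, so the product tends to zero. ∎

### 5.2 Centered noise

**Corollary 5.2.** *Let $\dim H\ge2$, and fix $G_0,\sigma>0$. Put $\bar g_t=\mathbb E[g_t\mid\mathcal F_{t-1}]$, and replace the second condition in (1) by*
$$\|\bar g_t\|\le G_0,\qquad \mathbb E\bigl[\|g_t-\bar g_t\|^p\mid\mathcal F_{t-1}\bigr]\le\sigma^p.$$
*Then the minimax regret is $(\kappa_p+o(1))\,\sigma RT^{1/p}$ as $T\to\infty$.*

*Proof.* We have $\|g\|^2\le\|g-\bar g\|^2+2G_0\|g-\bar g\|+G_0^2$. Together with (12), this gives
$$\mathbb E\sqrt{w^2+\|g\|^2}\le w+b_p\sigma^pw^{1-p}+\frac{2G_0\sigma+G_0^2}{2w}.$$
Apply Theorem 3.1 to the class of all resulting laws of $\|g\|$. Since $p<2$, the last term is $o(w^{1-p})$. Hence the sequence (2) for this class satisfies $\limsup W_T^p/T\le pb_p\sigma^p$.

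For the lower bound, fix $0<\varepsilon\le G_0/\sigma$. In the planar instance, $\|\bar g_t\|=\hat s_t^{1-p}$. Replace $n_0$ by a large constant $n_1$, so that this is at most $\varepsilon$ in every round used. By Minkowski's inequality, the centered noise then has conditional $L^p$ norm at most $1+\varepsilon$.

Multiply the losses and answers by $\sigma/(1+\varepsilon)$. The resulting instances are admissible. Their average regret is at least $\sigma(W_T-W_{n_1})/(1+\varepsilon)$, with $W$ as in Theorem 5.1. Let $T\to\infty$ and then $\varepsilon\downarrow0$. ∎

### 5.3 No clipping schedule is optimal

Consider the methods
$$x_1=0,\qquad x_{t+1}=\Pi\bigl(x_t-\psi_t(\|g_t\|)\,g_t\bigr), \tag{14}$$
where the deterministic functions $\psi_t\ge0$ may depend on $p,G,R$ and $T$. This includes unclipped, clipped, softly clipped and normalized gradient descent, with arbitrary deterministic schedules.

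**Theorem 5.3.** *There are $\varepsilon_p>0$ and $T_p$ with the following property. If $T\ge T_p$ and $\dim H\ge T+2$, every method (14) has expected regret at least $(\kappa_p+\varepsilon_p)GRT^{1/p}$ on some instance for $\mathcal N_p(G)$.*

*Proof.* Fix a unit vector $u$. Use the instance of Subsection 3.2 with the extremal laws of Theorem 5.1, so that (7) is an equality with $\varepsilon=0$. This time, let $\xi_t$ be a uniform sign times a unit vector orthogonal to $u,x_t,g_1,\dots,g_{t-1}$. If $x_t=u$, answer $s_t\xi_t$.

The point $x_t$ lies in $\operatorname{span}(g_1,\dots,g_{t-1})$. The argument for (6), now with $\beta_t=1$, gives $\|x_t-u\|\ge\prod_{i<t}c_i$. Thus the expected regret equals
$$W_T+\sum_ta_t\,\mathbb E\Bigl[\|x_t-u\|-\prod_{i<t}c_i\Bigr], \tag{15}$$
and every bracket is nonnegative.

For large $T$ and $t\le3T/4$, the answer is nonzero with probability $\theta_t\asymp1/T$, and $a_t\asymp T^{1/p-1}$. The implied constants depend only on $p$. A zero answer has $c_t=1$ and does not move the iterate. A nonzero answer has $(\rho_t,c_t)=(\rho,c)$. Before projection, it causes a step of deterministic length $h_t=\psi_t(\hat s_t)\hat s_t$.

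After one nonzero answer with step length $h$, the distance to $u$ is
$$\sqrt{c^2+(\min\{h,1\}-\rho)^2}. \tag{16}$$
After two, the distance is a continuous function $\delta(h,h')$ of the two step lengths. This function depends only on $p$.

If $h=h'=\rho$, the two answer directions $v,v'$ are orthonormal. The projection of $u$ onto their span is $-\rho(v+cv')$, which is at distance $c^2$ from $u$. The iterate is a multiple of $v+v'$, so it differs from this projection. Hence $\delta(\rho,\rho)>c^2$.

Choose $0<\eta<1-\rho$ so that $\delta(h,h')\ge c^2+\eta$ whenever $h$ and $h'$ are within $\eta$ of $\rho$. Call a round $t\le T/2$ *close* if $|h_t-\rho|\le\eta$, and *far* otherwise. There are two cases.

*First case:* at least half of these rounds are far. Consider the event that exactly one answer up to time $3T/4$ is nonzero, and that it occurs in a far round.

*Second case:* more than half are close. Consider the event that exactly two answers up to time $3T/4$ are nonzero, and that both occur in close rounds.

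Since $\theta_t\asymp1/T$, in either case the event has probability bounded below in terms of $p$. On it, for $T/2+1<t\le3T/4$, the bracket in (15) is at least $\min\{\eta,\sqrt{c^2+\eta^2}-c\}$, by (16) and the choice of $\eta$. So the sum in (15) is at least a positive multiple of $T^{1/p}$. ∎

*Comment.* On this instance, the optimal successive steps have lengths $\rho,\ \rho c,\ \rho c^2,\dots$ A deterministic schedule cannot tell whether a large gradient is the first or the second. The scalar $r_t$ in (4) stores this information.

### 5.4 A single function under a moment bound

**Corollary 5.4.** *If $\dim H=\infty$, then, as $T\to\infty$,*
$$e^{-(1-1/p)}\kappa_p-o(1)\le\frac{\operatorname{Err}_T(\mathcal N_p(G))}{GR\,T^{1/p-1}}\le\kappa_p+o(1).$$

*Proof.* The upper bound is (10). For the lower bound, use (11) with $w=W_T$ and the extremal two-point law. Then
$$a=pb_pw^{1-p}\sim\kappa_pT^{1/p-1},\qquad 1-y=cb_pw^{-p}\sim\frac{1-1/p}{T}.$$
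Hence $y^T\to e^{-(1-1/p)}$. ∎

## 6 Related work and motivation

The starting point was the portfolio application in [1]. There, a regret bound is reduced to a joint bound on residual and energy, with the sharp constant $K_p(\alpha,\beta)$. On a ball, the same argument with step $\eta$ and threshold $\tau$ gives
$$\frac{R^2}{2\eta}+K_p(2R,\eta\tau/2)\,\tau^{1-p}G^pT.$$
Taking $\eta=2R/\tau$ and optimizing $\tau$ yields $2^{2/p-1}GRT^{1/p}$. For $p=3/2$, this coefficient is about $1.26$, whereas $\kappa_p\approx0.757$.

For gradients with deterministic norm bounds, the exact minimax regret on a ball was found by Abernethy, Bartlett, Rakhlin and Tewari [3]. The exact error $GR/\sqrt{T+1}$ for a single function with exact subgradients is due to Drori and Teboulle [4]. For a point mass at $G$, Theorems 3.1 and 4.1 give these classical values.

For heavy tails, the optimal orders go back to Nemirovski and Yudin [5]; see also Vural et al. [6]. Liu [7] proved that classical online methods attain expected regret of order $G_0R\sqrt T+\sigma RT^{1/p}$. His result needs only unconditional moments, and one of his methods does not need to know $p$. Liu [8] and Zhang et al. [9] obtain matching orders under additional directional moment bounds, in expectation and with high probability. These results determine the minimax values up to constant factors.

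Several recent results on stochastic methods are exact. Grimmer and Shen [10] and Condat and Richtárik [11] compute the worst-case error of stochastic gradient descent and of its proximal version under finite variance, and optimize their schedules. Van Parys [12] finds the optimal failure exponent under sub-Gaussian noise. We are not aware of an earlier exact finite-horizon minimax value, over all methods, for heavy-tailed gradients.

Our proofs use several known ideas:

- Steps orthogonal to the current position appear in the adversary of [3], and the reduction of Hilbert-space martingales to the plane is due to Kallenberg and Sztencel [13].
- Random embeddings are a standard way to treat randomized methods [14], and rare informative answers appear in [15].
- Querying a running average is the conversion of Nesterov and Shikhman [16] and Cutkosky [17].
- Soft clipping is studied, for example, in [18], and geometrically shrinking subgradient steps in [19].

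## 7 Use of AI in this work

This paper was written by an AI model. The proofs have not been formalized in a proof assistant.

## 8 Conclusion

On an infinite-dimensional Hilbert ball, one scalar recursion gives the minimax expected regret for every horizon and every class of conditional norm laws with bounded means. For a prescribed norm law, a scalar allocation problem gives the minimax error for a single function. Under a $p$th-moment bound, the regret has a closed form up to $o(1)$ in every dimension at least two. In high dimension, no method of the form (14) attains it.

These results have limitations. They concern expectations, a comparator fixed in advance, and a known horizon and class. The planar lower bound uses adaptive losses, and we did not determine the value in dimension one.

In Theorem 4.1, the hard noise depends on the past, and we make no claim about the cost of computing the method. For a single function under a $p$th-moment bound, we did not find the exact constant. Corollary 5.4 leaves a factor $e^{1-1/p}<\sqrt e$.
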